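# A short proof of the hardness of the minimum height decision tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laber and Nogueira proved that, unless P = NP, no polynomial time algorithm approximates the minimum height of a decision tree identifying $N$ objects within a factor $o(\log N)$. We give a simpler reduction from set cover, which needs no auxiliary tests. The decision tree instance consists of disjoint copies of the set cover instance, with duplicate elements removed, and one object that fails every test.

*Keywords:* Decision trees; Set cover; Hardness of approximation

## 1. Introduction

Let $O$ be a set of $N$ objects and let $T$ be a family of subsets of $O$, called tests. An object *passes* a test if it belongs to it, and *fails* it otherwise. We assume that every two objects are *separated* by some test, that is, exactly one of them passes it. A *decision tree* is a binary tree with tests at its internal nodes and objects at its leaves. Each object starts at the root, moves left when it passes a test and right when it fails, and must arrive at a leaf labelled with itself. The decision tree problem (DTP) asks for such a tree of minimum height, which is the number of tests performed in the worst case. All approximation algorithms below run in polynomial time.

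The study of the hardness of this problem goes back to Hyafil and Rivest [6]. The greedy strategy has a logarithmic approximation ratio [1]; see [10] for a recent simple algorithm that also handles test costs. Laber and Nogueira [7] showed that an $o(\log N)$ ratio is impossible unless P = NP. Their reduction from set cover attaches a balanced tree of auxiliary tests to every set, so that an element of the set can be located in logarithmically many steps. Auxiliary tests must then be translated back into sets, and the instance is replicated to absorb an additive error. Logarithmic hardness is also known for the weighted average depth [3,8], where the reduction in [8] likewise combines replication with extra tests that locate an element quickly.

Here, we observe that there is no need to locate an element quickly. If a set cover instance on $n$ elements is replicated $n$ times, we can afford to discard the elements of a set one at a time, and the given sets already suffice for that. This removes the auxiliary trees, their height analysis and the translation back into sets.

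The remaining ingredients are known. Replicating the instance, reading a cover from the rightmost path and keeping the best copy are taken from [7]. That singling out one object is a covering problem is familiar from the theory of teaching [5] (see also [2, Section 2.4]), and a special object plays this role in [8].

## 2. The hardness result

An instance of the set cover problem (SCP) is a set $U$ of $n\ge 1$ elements and a family $\mathcal C$ of nonempty subsets whose union is $U$. A *cover* is a subfamily whose union is $U$, and the goal is to find a smallest one. We denote its size by $k$. As in [7], the source of hardness is SCP: by Raz and Safra [9], there is a constant $c>0$ such that SCP has no $(c\log n)$-approximation algorithm unless P = NP.

If two elements belong to exactly the same sets, deleting one of them does not change which subfamilies are covers. Hence we may assume that every two elements of $U$ are separated by a set of $\mathcal C$.

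**The reduction.** Write $[n]=\{1,\dots,n\}$, let $o_0$ be a new object, and put

$$O=(U\times[n])\cup\{o_0\},\qquad T=\{\,S\times\{j\} : S\in\mathcal C,\ j\in[n]\,\}.$$

This is a valid instance of DTP. Two objects in the same copy $U\times\{j\}$ are separated by our assumption. An object $(u,j)$ is separated from every object outside its copy by $S\times\{j\}$, for any $S\in\mathcal C$ containing $u$. Let $\mathrm{OPT}_{DT}$ be the minimum height for this instance.

**Lemma 1.** $\mathrm{OPT}_{DT}\le 2nk$.

**Proof.** Perform the $nk$ tests $S\times\{j\}$, where $S$ ranges over an optimal cover and $j$ over $[n]$, until one is passed. If none is passed, the object is $o_0$. Otherwise, at most $n$ candidates remain. As long as there are two of them, perform a test that separates them; either outcome discards a candidate. In total we use at most $nk+n-1\le 2nk$ tests. $\square$

In the main theorem, we take the ratio $\alpha$ to be nondecreasing. This loses nothing, since replacing $\alpha(N)$ by $\max_{M\le N}\alpha(M)$ preserves the bounds $o(\log N)$ and $O(\log N)$.

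**Theorem 1.** *If DTP has an $\alpha(N)$-approximation algorithm, with $\alpha$ nondecreasing, then SCP has a $2\alpha(n^2+1)$-approximation algorithm. In particular, an $o(\log N)$ or $O(\log N)$ ratio for DTP gives, respectively, an $o(\log n)$ or $O(\log n)$ ratio for SCP, and DTP has no $o(\log N)$-approximation algorithm unless* P = NP.

**Proof.** Build the instance above, which has $n^2+1$ objects, and run the algorithm on it. By Lemma 1, the resulting tree has height $h\le 2nk\,\alpha(n^2+1)$.

The object $o_0$ fails every test, so it follows the rightmost path. No other object reaches the same leaf, so every $(u,j)$ passes a test on this path. Thus, for each $j\in[n]$, the family

$$\mathcal C_j=\{\,S\in\mathcal C : S\times\{j\}\text{ appears on the rightmost path}\,\}$$

is a cover. The sizes of these $n$ covers add up to at most $h$. We output the smallest, whose size is at most

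$$h/n\le 2\alpha(n^2+1)\,k.$$

All steps take polynomial time. The remaining claims follow from $\log(n^2+1)=O(\log n)$ and the result of Raz and Safra. $\square$

**Remark.** Theorem 1 is now proved, and what follows concerns only the leading constant. Dinur and Steurer [4] showed that, for every fixed $\delta>0$, SCP has no $((1-\delta)\ln n)$-approximation algorithm unless P = NP. Bshouty and Makhoul [2] noted that the reduction of [7] carries this threshold over to DTP. Our reduction halves the constant because it squares the number of elements, but it recovers the threshold if we allow extra tests.

Let $U=[n]$ with $n\ge2$, and add to $\mathcal C$ all nonempty sets $S\cap[i]$, for $S\in\mathcal C$ and $i\in[n]$. Now any two elements $u<v$ are separated by $S\cap[u]$, for any $S$ containing $u$. The optimum $k$ is unchanged, since an added set can be replaced in any cover by the set it came from.

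Put $d=\lceil\log_2 n\rceil$ and use $d^2$ copies instead of $n$. In the proof of Lemma 1, a passed test can now be followed by a binary search, so

$$\mathrm{OPT}_{DT}\le d^2k+d\le(1+1/d)\,d^2k.$$

As in the proof of Theorem 1, a tree of height $h$ yields a cover of size at most $h/d^2$. Since $N=nd^2+1$, we have $\ln N=(1+o(1))\ln n$. Hence, for fixed $0<\varepsilon<1$, a ratio $(1-\varepsilon)\ln N$ for DTP on all large instances gives a ratio $(1-\varepsilon/2)\ln n$ for SCP on all large instances. By [4], this implies P = NP.
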